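\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newenvironment{proof}{\par\noindent{\it Proof:} }{\hfill\QED\par\medskip}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dsub}{D_L^{\mathrm{sub}}}

\begin{document}
\title{Optimal Download in Private Information Retrieval\\
with Colluding Databases Can Require Exponential Upload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $T$-private information retrieval, a user retrieves one of $K$ messages from $N$ replicated databases, and no $T$ databases together learn which one. We study single-round, zero-error, perfectly private schemes, linear or not, under the worst-case download cost. Each message has a fixed length of $L$ symbols from an arbitrary $M$-ary alphabet, and $K$ is large. With unrestricted upload, the optimal download equals the least total share size of a ramp secret sharing scheme. Our main result is that attaining this optimum can require queries of $2^{\Omega(K)}$ bits. For $N=T+2$, $L=2$ and $M$-ary downloads, the optimal download is $2N-\min(N,\nu(M))$ with unrestricted upload and $2N-\min(N,\sigma(M)+1)$ with subexponential upload, where $\nu(M)$ is the greatest length of an $M$-ary MDS code of distance $3$ and $\sigma(M)$ is the smallest prime-power factor of $M$. If $M\equiv2\pmod4$ is large in terms of $N$, these values are $N$ and $2N-3$, so exponential upload saves almost half of the download. For all $N>T\geq1$, all $M$, and all $L$ divisible by $N-T$, we show that rate $1-T/N$ with $M$-ary downloads is either impossible for large $K$, or achievable with polynomial upload, or achievable only with exponential upload. The polynomial case occurs exactly when a certain permutation group can be made nilpotent.
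\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{CGKS} lets a user fetch one of $K$ messages from $N$ replicated databases while hiding its index. If the index must be hidden from every set of $T$ databases, the problem is called TPIR. Its capacity is \cite{SJ,SJT}
\begin{equation}
C=\left(1+\frac TN+\cdots+\frac{T^{K-1}}{N^{K-1}}\right)^{-1}.
\end{equation}
Capacity concerns long messages over an alphabet of the designer's choice. Sun and Jafar \cite{SJL} asked what happens when both the length $L$ and the alphabet size $M$ are prescribed. For $T=1$ they found that the optimal download is $\lceil L/C\rceil$ symbols, whatever the value of $M$. They proposed TPIR as the next step. They observed that one can run a separate finite field scheme for each prime factor of $M$, but that these fields may be too small to carry the required MDS codes. This leaves open whether a small factor of $M$ is an obstacle to TPIR itself or only to that construction.

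We show that, for many messages of fixed length, the answer depends on the upload. If queries may be arbitrarily long, then every MDS code over the whole alphabet yields a scheme, however $M$ factors. If queries have $2^{o(K)}$ bits, then a scheme with sufficiently small download forces the existence of MDS codes over \emph{each} prime-power factor, even though no algebraic structure is assumed. For example, let each message consist of two decimal digits, and let any two of four databases collude. One digit from each database is enough for every $K$, but every scheme that downloads four digits has $2^{\Omega(K)}$ bits of upload. With more databases and larger alphabets, the gap in download approaches a factor of $2$.

The closest earlier results are as follows. Small fields for linear capacity-achieving TPIR are studied in \cite{XZ,XZZ}. Linear secret sharing is known to yield PIR \cite{BE,SH}. Song and Hayashi \cite{SH} also extract a secret sharing scheme from any symmetric PIR scheme. Fosli, Ishai, Kolobov and Wootters \cite{FIKW} relate the download of linear homomorphic secret sharing to linear codes, and obtain nonlinear gains when errors are allowed. Lower bounds on upload are known for two databases with one-bit answers \cite{BFG} and for capacity-achieving PIR with $T=1$ \cite{TSC,SJLDC}. Those bounds are linear in $K$. Our dichotomy between polynomial and exponential upload is modeled on the theorem of Neumann \cite{Neumann} and Higman \cite{Higman} on the orders of relatively free groups, and on its extension by Kearnes \cite{Kearnes}. These theorems do not apply to a general PIR scheme, and we prove the growth bound that we need directly.

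{\it Notation: We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. For a tuple $x$, $x_I$ is its restriction to the index set $I$. The letter $\cT$ always denotes a $T$-subset of $[N]$, and $\cT^c$ its complement. The prime-power factors of $m=\prod p_i^{e_i}$, with distinct primes $p_i$, are the numbers $p_i^{e_i}$. The smallest of them is $\sigma(m)$. Asymptotic notation refers to $K\to\infty$ with all other parameters fixed.}

\section{Problem Statement}
Let $N>T\geq1$, $L\geq1$ and $M,M'\geq2$. Every database stores $K$ messages from $\cW=[0:M-1]^L$. To retrieve message $\theta\in[K]$, the user draws queries $Q^{[\theta]}=(Q_1^{[\theta]},\dots,Q_N^{[\theta]})$ without knowledge of the messages. The $n$-th query lies in a finite set $\mathcal Q_n$. A query $q_n\in\mathcal Q_n$ specifies an answer length $d_n(q_n)\geq0$ and an arbitrary answer function
\[
A_n(q_n,\cdot):\cW^K\to[0:M'-1]^{d_n(q_n)}.
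\]
Write $A(q,w)$ for the tuple of all $N$ answers. A \emph{request} is a pair $(\theta,q)$ with $\Pr(Q^{[\theta]}=q)>0$, and this probability is its \emph{weight}. Each request must have a decoding function $f$, which may depend on the request, such that
\begin{equation}
[\mbox{Correctness}]\qquad f(A(q,w))=w_\theta\quad\mbox{for all }w\in\cW^K.
\end{equation}
We fix one such $f$ for each request, defined on all answer tuples of the specified lengths. We also require
\begin{equation}
[\mbox{Privacy}]\qquad \mbox{for every $\cT$, the law of }Q_\cT^{[\theta]}\mbox{ does not depend on }\theta.
\end{equation}
Thus a \emph{view} $v=(\cT,q_\cT)$ has a well-defined weight $\mu(v)=\Pr(Q_\cT^{[\theta]}=q_\cT)$. The download cost and the upload cost are
\begin{equation}
D=\max_{(\theta,q)}\sum_{n=1}^Nd_n(q_n),\qquad U=\sum_{n=1}^N\log_2|\mathcal Q_n|.
\end{equation}
Let $D_L$ be the least $D$ that suffices for every $K$. Let $\Dsub$ be the least $D$ that suffices for a sequence of schemes with $K\to\infty$ and $U=2^{o(K)}$. The results use three more notions.

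\medskip\noindent{\bf [Allocations]} An allocation is a vector $d$ of $N$ nonnegative integers, and its size is $\sum_nd_n$. Let $\beta(d)$ be the sum of its $N-T$ smallest entries, and let $\alpha$ be its $(T+1)$-th largest entry. Put
\begin{equation}\label{eq:EJ}
E=\{n:d_n>\alpha\},\qquad J=\{n:d_n=\alpha\},\qquad t=T-|E|.
\end{equation}
Then $0\leq t<|J|$, and
\begin{equation}\label{eq:size}
\alpha\geq\left\lceil\frac{\beta(d)}{N-T}\right\rceil,\qquad \sum_nd_n\geq\beta(d)+T\alpha+|E|.
\end{equation}

\noindent{\bf [Sharings]} A (ramp secret) sharing consists of an allocation $d$, a random variable $X$ in $\cX_d=\prod_n[0:M'-1]^{d_n}$, and a function $f:\cX_d\to\cW$, such that $f(X)$ is uniform on $\cW$ and is independent of $X_\cT$ for each $\cT$. Its size is the size of $d$.

\medskip\noindent{\bf [MDS codes]} An $(\ell,t)$ MDS code over $m$ symbols is a subset of $[m]^\ell$ that projects bijectively onto $[m]^I$ for every set $I$ of $t$ coordinates. It need not be linear. Deleting a coordinate gives an $(\ell-1,t)$ code if $\ell>t$, and fixing one gives an $(\ell-1,t-1)$ code if $t\geq1$. Codes over $m$ and $m'$ symbols with the same $(\ell,t)$ have a product code over $mm'$ symbols. We use the following known facts.
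\begin{enumerate}
\item[(F1)] If $m$ is a prime power and $t\leq\ell\leq m+1$, a linear $(\ell,t)$ MDS code over $\mathbb F_m$ exists. For any $m\geq2$, an $(\ell,2)$ or $(\ell,\ell-2)$ MDS code requires $\ell\leq m+1$ (see \cite{Bush}; the second case is the sphere-packing bound).
\item[(F2)] A $(4,2)$ MDS code, i.e., a pair of orthogonal Latin squares, exists over $m\geq2$ symbols if and only if $m\notin\{2,6\}$ \cite{Tarry,BSP}.
\item[(F3)] For fixed $\ell>t$, an $(\ell,t)$ MDS code exists for all sufficiently large $m$. This is \cite[Theorem 1.7]{Keevash} for the complete $t$-graph on $\ell$ vertices and its complete blowup with parts of size $m$.
\end{enumerate}

\section{Results}
\subsection{Optimal Download Cost with Unrestricted Upload}
\begin{theorem}\label{thm:ss}
For all $N>T\geq1$, $L\geq1$ and $M,M'\geq2$, $D_L$ equals the least size of a sharing. This download cost is achieved with $U=2^{O(K)}$. For all sufficiently large $K$, no scheme has a smaller download cost.
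\end{theorem}
The proof is in Section \ref{sec:ss}. We note two consequences.
\begin{enumerate}
\item Let $L'=\lceil L\log_{M'}M\rceil$. In any sharing, with entropies in base $M'$,
\begin{equation}\label{eq:ent}
\log_{M'}|\cW|=H(f(X)\mid X_\cT)\leq H(X_{\cT^c}\mid X_\cT)\leq\sum_{n\notin\cT}d_n .
\end{equation}
So $\beta(d)\geq L'$, and (\ref{eq:size}) gives
\begin{equation}\label{eq:D0}
D_L\geq D_0:=L'+T\left\lceil\frac{L'}{N-T}\right\rceil .
\end{equation}
In particular, the formula $\lceil L/C\rceil$ fails for TPIR. For $M=M'$, $N=4$, $T=2$ and $L=1$ it gives at most $2$, while $D_0=3$.
\item For $T=1$, the value $D_0$ is attained by concatenating the scheme of \cite{SRR} as in \cite{SJL}. For large $K$, this removes the two-symbol uncertainty left in \cite{SJL} for $M\neq M'$.
\end{enumerate}

\subsection{Optimal Download Cost with Subexponential Upload $(M=M')$}
From here on $M=M'$, except in Section \ref{sec:ss}. Our main theorem is the following converse.
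\begin{theorem}\label{thm:main}
Fix $N>T\geq1$, $L\geq 1$, $M=M'\geq2$ and $D$. There are $c>0$ and $K_0$ with the following property. If a TPIR scheme with $K\geq K_0$ messages has download cost at most $D$ and upload cost $U<2^{cK}$, then there is an allocation $d$ of size at most $D$ such that either
\begin{enumerate}
\item[(a)] $\beta(d)\geq L+1$, or
\item[(b)] $\beta(d)=L$ and, with $\alpha,J,t$ as in (\ref{eq:EJ}), a $(|J|,t)$ MDS code over $r$ symbols exists for every prime-power factor $r$ of $M^\alpha$.
\end{enumerate}
\end{theorem}
Informally, a scheme with short queries either pays for one more message symbol than it retrieves, or obeys the coding bounds of every prime-power factor.

\begin{corollary}\label{cor:gap}
Let $M=M'$ and $L=a(N-T)$ for an integer $a\geq1$. Let $t^*$ be the largest $t\leq T$ such that an $(N-T+t,t)$ MDS code exists over every prime-power factor of $M^a$. Then $\Dsub\geq aN+T-t^*$.
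\end{corollary}

For two-symbol messages and $N=T+2$ we determine both download costs.
\begin{theorem}\label{thm:exact}
Let $N=T+2\geq3$, $L=2$ and $M=M'\geq2$. Let $\nu(M)$ be the largest $\ell$ for which an $(\ell,\ell-2)$ MDS code over $M$ symbols exists. Then
\[
D_L=2N-\min(N,\nu(M)),\qquad \Dsub=2N-\min(N,\sigma(M)+1).
\]
The download cost $\Dsub$ is achieved with $U=O(K)$, and any smaller download cost requires $U=2^{\Omega(K)}$.
\end{theorem}
Theorem \ref{thm:main} and Corollary \ref{cor:gap} are proved in Section \ref{sec:main}, and Theorem \ref{thm:exact} in Section \ref{sec:exact}. The following observations describe the size of the gap.
\begin{enumerate}
\item Let $M\equiv2\pmod4$ be large in terms of $N$. By (F3), Theorem \ref{thm:exact} gives $D_L=N$ and $\Dsub=2N-3$. Their ratio tends to $2$ as $N$ grows.
\item For the same $M$, take any $T$ with $L=N-T\geq2$. There is no binary $(4,2)$ MDS code, so $t^*=1$ and $\Dsub\geq N+T-1$. In contrast, $D_L=N$ by (F3) and Theorem \ref{thm:tri} below.
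\item If $M$ is large in terms of $N$ and $L$, the ratio is never more than $2$. By Bertrand's postulate there is a prime $p$ with $\max(N,M^{L/(L+1)})\leq p\leq M$. Embed $\cW$ in $\mathbb F_p^{L+1}$ and split each message into $\lceil(L+1)/(N-T)\rceil$ pieces of at most $N-T$ symbols. By (F1) and Theorem \ref{thm:tri}, each piece can be retrieved with $T$ extra symbols and $U=O(K)$. Independent retrievals give $\Dsub\leq D_0+T+1\leq2D_L$.
\item These gaps concern short messages and alphabet sizes that are not prime powers. They do not affect the capacity $C$.
\end{enumerate}

\subsection{Optimal Upload Cost at Download Cost $D_0$ $(M=M')$}
The next theorem is stated in terms of a group, which is also the main tool of the paper.

\medskip\noindent{\bf [Decoders]} Let $|J|=\ell>t\geq0$, $m\geq2$, and $\cX=[m]^J\times\mathcal Y$ with $\mathcal Y$ a finite set. Let $\cI$ be the family of $t$-subsets of $J$. A function $f:\cX\to\cW$ is an \emph{$(\ell,t,m)$-decoder} if $x\mapsto(x_I,f(x))$ is a bijection from $\cX$ to $[m]^I\times\cW$ for every $I\in\cI$. The projection of each $f^{-1}(s)$ on $J$ is then an $(\ell,t)$ MDS code. The decoder is \emph{pure} if $|\mathcal Y|=1$.

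\medskip\noindent{\bf [The group of a decoder]} Let $\Omega=f^{-1}(0)$, where $0$ is the all-zero message. Let $\pi_I(x)$ be the unique word of $\Omega$ that agrees with $x$ on $I$. For every $s\in\cW$, $\pi_I$ maps $f^{-1}(s)$ bijectively to $\Omega$. So, after fixing $I_0\in\cI$, there are unique permutations $g_I(s)$ of $\Omega$ with
\begin{equation}\label{eq:g}
\pi_I(x)=g_I(f(x))\,\pi_{I_0}(x)\quad\mbox{for all }x\in\cX .
\end{equation}
They satisfy $g_I(0)=g_{I_0}(s)=1$. Let $\Gamma_f$ be the group that they generate. Recall that a finite group is nilpotent if and only if it is the direct product of its Sylow subgroups.

\begin{theorem}\label{thm:tri}
Let $N>T\geq1$ and $M=M'\geq2$, and suppose that $L\leq N-T$ or that $N-T$ divides $L$. Put $a=\lceil L/(N-T)\rceil$, $\ell=T+L/a$ and $m=M^a$, so that $D_0=a\ell$. Let $U^*(K)$ be the least upload cost of a scheme with download cost at most $D_0$.
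\begin{enumerate}
\item[(i)] If there is no $(\ell,T)$ MDS code over $m$ symbols, no such scheme exists for large $K$.
\item[(ii)] If some pure $(\ell,T,m)$-decoder has a nilpotent group, then $U^*(K)=\Omega(K)$ and $U^*(K)\leq K^{O(1)}$.
\item[(iii)] In all other cases, $U^*(K)=2^{\Theta(K)}$.
\end{enumerate}
In case (ii), an $(\ell,T)$ MDS code exists over every prime-power factor of $m$. Conversely, if linear such codes exist, then case (ii) holds and $U^*(K)=\Theta(K)$.
\end{theorem}
The proof is in Section \ref{sec:tri}. When $N-T$ divides $L$, we have $\ell=N$ and $L/D_0=1-T/N$, the limit of $C$ as $K\to\infty$. The criterion is explicit in the following cases.
\begin{enumerate}
\item Let $T=2$. By (F1), the upload is $\Theta(K)$ if $\ell-2\leq\sigma(m)-1$. Otherwise it is $2^{\Theta(K)}$ if there are $\ell-2$ mutually orthogonal Latin squares of order $m$, and there is no scheme for large $K$ if there are not. MacNeish \cite{MacNeish}, extending a conjecture of Euler, proposed that $\sigma(m)-1$ is the largest possible number of such squares. This is false for Latin squares \cite{BSP}, but it is the exact threshold for TPIR with subexponential upload.
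\item For $N=4$ and $T=L=2$, (F2) and Theorems \ref{thm:exact} and \ref{thm:tri} cover every alphabet.
\[
\begin{array}{|l|c|c|c|}\hline
\mbox{Alphabet size}&D_L&\Dsub&\mbox{Upload for }D=4\\\hline
M\not\equiv2\pmod4&4&4&\Theta(K)\\
M=10,14,18,\dots&4&5&2^{\Theta(K)}\\
M=2,6&5&5&\mbox{no scheme for large }K\\\hline
\end{array}
\]
\end{enumerate}

\section{Proof of Theorem \ref{thm:ss}}\label{sec:ss}
\subsection{Converse}
Let $W$ be uniform on $\cW^K$. A request $(\theta,q)$ has an allocation $d=(d_n(q_n))_n$ and a decoding function $f:\cX_d\to\cW$. Call the request \emph{$\eta$-regular} if there is a sharing $(d,X,f)$, with the same $d$ and $f$, such that the laws of $A(q,W)$ and $X$ are at total variation distance less than $\eta$.

\begin{lemma}\label{lem:reg}
Given $D$ and $\eta>0$, there is a constant $\Lambda$, independent of $K$, such that in every scheme with download cost at most $D$, the requests that are not $\eta$-regular have total weight at most $\Lambda$.
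\end{lemma}
\begin{proof}
Fix $d$ and $f$. Consider the laws of $X$ on $\cX_d$ that make $f(X)$ uniform and are at distance at least $\eta$ from the law of every sharing with this $d$ and $f$. They form a compact set, on which the continuous function $\sum_\cT I(f(X);X_\cT)$ is positive. There are finitely many pairs $(d,f)$ of size at most $D$. Hence there is an $\varepsilon>0$, independent of $K$, such that every request that is not $\eta$-regular has
\[
\lambda(\theta,q):=\sum_\cT I(W_\theta;A_\cT(q_\cT,W))\geq\varepsilon .
\]
By privacy and the independence of the messages, with logarithms in base $M'$,
\begin{align*}
\sum_{\theta,q}\Pr(Q^{[\theta]}=q)\lambda(\theta,q)
&=\sum_{\cT,q_\cT}\mu(\cT,q_\cT)\sum_{\theta}I(W_\theta;A_\cT(q_\cT,W))\\
&\leq\sum_{\cT,q_\cT}\mu(\cT,q_\cT)H(A_\cT(q_\cT,W))\leq\binom NTD .
\end{align*}
Take $\Lambda=\binom NTD/\varepsilon$.
\end{proof}
The requests have total weight $K$. If $K>\Lambda$, one of them is regular, so there is a sharing of size at most $D$. Taking $D$ to be one less than the least size of a sharing proves the converse.

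\subsection{Achievability}
Sharings exist, for example additive ones. Given a sharing $(d,X,f)$, we share the truth table of $w\mapsto w_\theta$ entry by entry. This is a standard device in function secret sharing \cite{BGI}. Independently for each $w\in\cW^K$, the user draws $X(w)$ from the law of $X$ conditioned on $f(X)=w_\theta$. Database $n$ receives the table $(X_n(w))_{w}$ and returns the entry indexed by its stored messages. Applying $f$ to the answers gives the desired message. For every $\theta$, the databases in $\cT$ see independent copies of $X_\cT$, so the scheme is private. The download cost $D$ is the size of the sharing, and $U\leq|\cW|^KD\log_2M'$. \hfill\QED

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
\subsection{Example}
Let $N=2$ and $T=1$, and identify $\cW$ and both answer alphabets with a finite group $G$. Suppose that the user always decodes with $f(x_1,x_2)=x_2x_1^{-1}$, for which $\Gamma_f\cong G$. If the first database computes $F(w)$ in a request for $\theta$, the second must compute $w_\theta F(w)$. By privacy, that second query also occurs in a request for any other $\theta'$, and there the first database computes $w_{\theta'}^{-1}w_\theta F(w)$. So the set of answer functions is closed under multiplication by all the functions $w_{\theta'}^{-1}w_\theta$. For abelian $G$ this generates only $2^{O(K)}$ functions. For non-nilpotent $G$, the results of \cite{Neumann,Higman} lead one to expect doubly exponentially many.

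In this example the designer can choose $G$ abelian. With collusion, a small prime-power factor can rule out every nilpotent group (Lemma \ref{lem:nil}). A general scheme may also change its decoder and allocation from one request to the next, and some of its requests may be degenerate. We will therefore keep only a constant fraction of the requests, and prove a growth bound that needs only a constant fraction of the indices $\theta$ at each view (Lemma \ref{lem:growth}).

\subsection{Structure of Sharings and Decoders}
Call a sharing \emph{tight} if $\beta(d)=L$. By (\ref{eq:ent}), every other sharing has $\beta(d)\geq L+1$.

\begin{lemma}\label{lem:tight}
In a tight sharing $(d,X,f)$, $X_{[N]\setminus E}$ is uniform and independent of $X_E$. If $\Pr(X_E=e)>0$, then the function $f_e$ obtained from $f$ by fixing $x_E=e$ is a $(|J|,t,M^\alpha)$-decoder.
\end{lemma}
\begin{proof}
Let $\cT=E\cup I$, where $I$ is a $t$-subset of $J$. Then $\sum_{n\notin\cT}d_n=L$, so (\ref{eq:ent}) holds with equality. Hence $X_{\cT^c}$ is uniform and independent of $X_\cT$. Since $|J|>t$, each $n\notin E$ lies outside some such $\cT$. So each such $X_n$ is uniform and independent of all the other shares together, which proves the first claim.

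It follows that $(X_E,X_I)=(e,\xi)$ has positive probability for every $\xi$. Given this event, $f(X)$ is uniform on $\cW$. Thus $f(e,\xi,\cdot)$ is a surjection between two sets of size $M^L$, and so it is a bijection.
\end{proof}
We call the functions $f_e$ the \emph{residual decoders} of the sharing. Here $\mathcal Y$ is the product of the share alphabets outside $E\cup J$.

\begin{lemma}\label{lem:nil}
Let $f$ be an $(\ell,t,m)$-decoder with $t\geq1$. Then $\Gamma_f$ is transitive on $\Omega$, and in particular nontrivial. If $\Gamma_f$ is nilpotent, an $(\ell,t)$ MDS code over $r$ symbols exists for every prime-power factor $r$ of $m$.
\end{lemma}
\begin{proof}
For $n\in J$, call the sets $\{\omega\in\Omega:\omega_n=\xi\}$, $\xi\in[m]$, the \emph{$n$-fibres}. Each has $m^{t-1}$ elements. Let $H_n$ be the subgroup of $\Gamma=\Gamma_f$ that maps every $n$-fibre to itself. We first show that $\Gamma$ is transitive and that the orbits of $H_n$ are the $n$-fibres.

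Suppose that $\omega,\omega'\in\Omega$ agree on a $(t-1)$-subset $S$ of $J$. Choose distinct $i,j\in J\setminus S$, and put $I=S\cup\{i\}$ and $I'=S\cup\{j\}$. Choose $x\in\cX$ that agrees with $\omega$ on $I$ and with $\omega'$ on $I'$, and let $s=f(x)$. By (\ref{eq:g}), the element $g_{I'}(s)g_I(s)^{-1}$ maps $\pi_I(x')$ to $\pi_{I'}(x')$ for all $x'\in f^{-1}(s)$. It therefore maps $\omega$ to $\omega'$, and it lies in $H_n$ for every $n\in S$. A word of $\Omega$ can be specified freely on any $t$-subset of $J$. So any two words are joined by steps of this kind, changing one coordinate of that subset at a time. If the two words agree at $n$, we take a subset that contains $n$ and never change that coordinate. Both claims follow.

Now let $\Gamma$ be nilpotent, and let the prime-power factor $r$ be a power of $p$. Write $\Gamma=\Gamma'\times\Gamma''$, where $\Gamma'$ is a $p$-group and $p\nmid|\Gamma''|$. As the orders are coprime, every subgroup $H$ equals $H'\times H''$, with $H'=H\cap\Gamma'$ and $H''=H\cap\Gamma''$. Applying this to a point stabilizer identifies $\Omega$ with a product $\Omega'\times\Omega''$, on whose factors $\Gamma'$ and $\Gamma''$ act separately and transitively. Since $|\Omega|=m^t$, we get $|\Omega'|=r^t$.

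The $n$-fibres are then exactly the products of an $H_n'$-orbit in $\Omega'$ and an $H_n''$-orbit in $\Omega''$. The size of the first orbit is a power of $p$, and the size of the second is prime to $p$. So every $H_n'$-orbit has size $r^{t-1}$, and there are $r$ of them. Fibres of $t$ distinct coordinates meet in exactly one point. An intersection of products is the product of the intersections, so the same holds for the orbits in $\Omega'$. Label the $H_n'$-orbits by $[r]$, and assign to each point of $\Omega'$ its $\ell$ labels. These words form an $(\ell,t)$ MDS code.
\end{proof}

\subsection{Two Counting Lemmas}
A set $P\subseteq\cW^K$ \emph{shatters} $B\subseteq[K]$ if $\{w_B:w\in P\}=\cW^B$. The next lemma is a version of the Sauer--Shelah lemma, in the spirit of \cite{KM,Pajor}.

\begin{lemma}\label{lem:shatter}
Let $|P|\geq\rho|\cW|^K$ and let $u\geq1$ be an integer. Put each index of $[K]$ in $B$ independently with probability $1/(u|\cW|)$. Then $P$ shatters $B$ with probability at least $\rho^{1/u}$.
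\end{lemma}
\begin{proof}
For $u=1$ we use induction on $K$, the case $K=0$ being trivial. Let $P_s\subseteq\cW^{K-1}$ be the section of $P$ at $w_K=s$. Condition on $B'=B\cap[K-1]$, and suppose that exactly $k$ sections shatter $B'$. If $k=|\cW|$, then $P$ shatters $B$. If $1\leq k<|\cW|$, then $P$ shatters $B$ whenever $K\notin B$, which has probability $1-1/|\cW|$. In every case the conditional probability is at least $k/|\cW|$. By induction, the mean of $k/|\cW|$ is at least the density of $P$.

For general $u$, the union of $u$ independent copies of $B$ contains each index independently with probability at most $1/|\cW|$. Subsets of shattered sets are shattered. So the union is shattered with probability at least $\rho$, and in that event all $u$ copies are shattered.
\end{proof}

The next lemma is the source of the exponential bound. Let $\cI$ be a set of size $R\geq2$ that contains $I_0$. Let $G$ be a finite group generated by elements $g_I(s)$, $I\in\cI$, $s\in\cW$, with $g_I(0)=g_{I_0}(s)=1$. Let $B$ be a finite nonempty set. A \emph{table} is a function $y:\cW^B\to G$, and tables are multiplied pointwise. For $\theta\in B$, let $g_{I,\theta}$ be the table $z\mapsto g_I(z_\theta)$. A \emph{vertex} is a pair $(I,y)$, and a \emph{$\theta$-edge} is a set of the form
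\[
\{(I,\,g_{I,\theta}\,y):I\in\cI\}.
\]
A nonempty set $V$ of vertices is \emph{$\delta$-rich} if each of its vertices lies in a $\theta$-edge contained in $V$ for at least $\delta$ values of $\theta$. These values may depend on the vertex.

\begin{lemma}\label{lem:growth}
Let $V$ be $\delta$-rich for an integer $\delta\geq1$. If $G$ is nontrivial, then $\log_2|V|\geq\delta$. If $G$ is not nilpotent, then
\[
\log_2|V|\geq\left(\frac R{R-1}\right)^{\delta-\log_2(R|B|)-2}.
\]
\end{lemma}
\begin{proof}
For $0\leq j\leq|B|$, let $h(j)$ be the minimum of $\log_2|V|$ over all $j$-rich sets. Then $h(0)=0$. Let $V$ be $(j+1)$-rich. Every vertex of $V$ lies in an edge contained in $V$, and each edge has $R$ vertices. So for some $\theta$, the set $V$ contains at least $|V|/(R|B|)$ $\theta$-edges. Fix this $\theta$. Write $z^\circ$ for $z$ with its $\theta$-th coordinate replaced by $0$, and define the derivative of a table, or of a vertex $(I,y)$, by
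\[
\partial y(z)=y(z^\circ)^{-1}y(z).
\]
Then
\begin{align}
\partial(g_{I,\theta'}\,y)&=\partial y\qquad\mbox{for }\theta'\neq\theta,\label{eq:inv}\\
\partial(g_{I,\theta}\,y)(z)&=\big[y(z^\circ)^{-1}g_I(z_\theta)\,y(z^\circ)\big]\,\partial y(z).\label{eq:conj}
\end{align}
Partition $V$ according to the derivative, and let $k$ be the number of classes. By (\ref{eq:inv}), an edge of $V$ in a direction other than $\theta$ stays within one class. So each class is $j$-rich, and
\begin{equation}\label{eq:classes}
|V|\geq k\,2^{h(j)}.
\end{equation}
If $G$ is nontrivial, some $g_I(s)\neq1$. By (\ref{eq:conj}), the vertices of a $\theta$-edge indexed by $I$ and $I_0$ then have different derivatives, so $k\geq2$. Thus $h(j+1)\geq h(j)+1$, and $h(j)\geq j$.

Next suppose that $G$ is nontrivial and has trivial centre. We claim that a $\theta$-edge is determined by the derivatives of its $R$ vertices. The vertex $(I_0,y)$ gives $\partial y$. By (\ref{eq:conj}), the other vertices give $y(z^\circ)^{-1}g_I(s)y(z^\circ)$ for all $z^\circ$, $I$ and $s$. The $g_I(s)$ generate $G$, so we know the inner automorphism induced by $y(z^\circ)$. The centre is trivial, so we know $y(z^\circ)$. Finally $y(z)=y(z^\circ)\,\partial y(z)$, which proves the claim. Together with (\ref{eq:classes}), it yields
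\[
\frac{|V|}{R|B|}\leq k^R\leq\big(|V|\,2^{-h(j)}\big)^R .
\]
Put $\kappa=\log_2(R|B|)$. Taking logarithms and minimizing over $V$ gives
\[
h(j+1)-\kappa\geq\frac R{R-1}\,\big(h(j)-\kappa\big).
\]
Let $j_0=\lceil\kappa\rceil+1$. If $\delta\geq j_0$, then $h(j_0)-\kappa\geq1$, and iterating from $j_0$ gives the stated bound. If $\delta<j_0$, the stated bound is less than $1\leq h(\delta)$.

Finally, let $G$ be any non-nilpotent group. Repeatedly factoring out the centre gives a nontrivial quotient with trivial centre. The quotient map sends $\theta$-edges to $\theta$-edges. Hence the image of $V$ is $\delta$-rich, and it is no larger than $V$.
\end{proof}

\subsection{From a TPIR Scheme to a Rich Set}
\begin{lemma}\label{lem:key}
Fix $N,T,L,M=M'$ and $D$. There are $c>0$ and $K_0$ such that for every scheme with $K\geq K_0$ and download cost at most $D$, there is a sharing of size at most $D$ with the following property. Either it is not tight, or it has a residual decoder whose group $\Gamma$ satisfies
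\[
U\geq cK\ \mbox{ if $\Gamma$ is nontrivial},\qquad U\geq2^{cK}\ \mbox{ if $\Gamma$ is not nilpotent}.
\]
\end{lemma}
\begin{proof}
Put $\rho=M^{-D}/2$. All constants below depend only on $N,T,L,M,D$, and $K$ is assumed large.

\smallskip\noindent{\it Step 1: Choosing a set $B$ of messages.} Call a value $\xi$ \emph{frequent} for the view $(\cT,q_\cT)$ if the set $\{w:A_\cT(q_\cT,w)=\xi\}$ has density at least $\rho$ in $\cW^K$. Call the view \emph{full} if each of these sets, for $\xi$ frequent, shatters $B$. A view has at most $1/\rho$ frequent values. So for $B$ drawn as in Lemma \ref{lem:shatter}, a given view fails to be full with probability at most $(1-\rho^{1/u})/\rho$.

The views have total weight $\binom NT$. Choose the constant $u$ so large that the expected weight of the views that are not full is at most $1/16$. By Markov's inequality, this weight is at most $1/4$ with probability at least $3/4$. Also $|B|\geq K/(2u|\cW|)$ with probability tending to $1$. Fix a set $B$ with both properties.

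\smallskip\noindent{\it Step 2: Fixing the decoder.} Call a request $(\theta,q)$ \emph{good} if $\theta\in B$, the request is $\rho$-regular, and all its views are full. For each $\theta$, the requests with a view that is not full have weight at most $1/4$. By Lemma \ref{lem:reg}, the good requests have total weight at least $3|B|/4-\Lambda\geq|B|/2$.

Each good request comes with a sharing $(d,X,f)$ of size at most $D$. If one of these is not tight, we are done. Otherwise, for each good request choose a most probable value $e$ of $X_E$. By Lemma \ref{lem:tight}, $\Pr(X_E=e,X_I=\xi)\geq M^{-D}=2\rho$ for every $t$-subset $I$ of $J$ and every $\xi$. By regularity, $(e,\xi)$ is frequent for the view of $E\cup I$. Since this view is full,
\begin{equation}\label{eq:full}
\mbox{for all $I$, $\xi$ and $z\in\cW^B$, some $w$ has $w_B=z$ and $A_{E\cup I}(q_{E\cup I},w)=(e,\xi)$.}
\end{equation}
The number of possible triples $(d,f,e)$ is at most a constant $F$. Fix a triple whose good requests have weight at least $|B|/(2F)$, and keep only those requests. From now on $\cI,\Omega,g_I$ and $\Gamma$ belong to the decoder $f_e$, and $R=|\cI|$. If $\Gamma$ is trivial there is nothing to prove. So assume that it is not, in which case $R\geq2$.

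\smallskip\noindent{\it Step 3: Pruning.} Consider only the views of the sets $E\cup I$, $I\in\cI$. They have total weight $R$. Put
\[
\delta=\left\lceil\frac{|B|}{2FR}\right\rceil .
\]
While some view occurs in remaining requests for at least one but fewer than $\delta$ values of $\theta$, discard all the requests that contain it. For each $\theta$, the requests that contain a view $v$ have weight at most $\mu(v)$. Each view is treated at most once, so the discarded weight is at most $(\delta-1)R<|B|/(2F)$. Hence some requests survive. Call their views \emph{surviving}. Each surviving view occurs in surviving requests for at least $\delta$ values of $\theta$.

\smallskip\noindent{\it Step 4: Passing to group-valued tables.} For a surviving view $v=(E\cup I,q_{E\cup I})$, define $Y_v:\cW^K\to\Omega\cup\{\bot\}$ as follows. If $A_E(q_E,w)\neq e$, then $Y_v(w)=\bot$. Otherwise $Y_v(w)$ is the word of $\Omega$ whose coordinates in $I$ are $A_I(q_I,w)$. Let $\Gamma$ fix $\bot$. If a surviving request for $\theta$ has the views $v_I$, $I\in\cI$, then correctness and (\ref{eq:g}) give
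\begin{equation}\label{eq:Y}
Y_{v_I}(w)=g_I(w_\theta)\,Y_{v_{I_0}}(w)\quad\mbox{for all }w\in\cW^K .
\end{equation}
Let $\Phi$ be the set of functions $\cW^{[K]\setminus B}\to\Omega\cup\{\bot\}$ whose image contains $\Omega$. The group $\Gamma$ acts on $\Phi$ by composition. This action is free, because an element that fixes a member of $\Phi$ fixes every point of $\Omega$. Choose one representative in each orbit. By (\ref{eq:full}), the restriction $Y_v(z,\cdot)$ of $Y_v$ to $w_B=z$ lies in $\Phi$ for every $z\in\cW^B$. Let $y_v(z)\in\Gamma$ be the unique element that maps the representative of its orbit to $Y_v(z,\cdot)$. Since $\theta\in B$, (\ref{eq:Y}) becomes
\[
y_{v_I}=g_{I,\theta}\,y_{v_{I_0}} .
\]
Thus each surviving request for $\theta$ gives a $\theta$-edge. By Step 3, the set $V$ of all vertices $(I,y_v)$, with $v$ a surviving view of $E\cup I$, is $\delta$-rich.

Each set $E\cup I$ has at most $2^U$ views, so $U\geq\log_2|V|-\log_2R$. We have $\delta=\Omega(K)$, $R\leq\binom NT$ and $\log_2(R|B|)=O(\log K)$. Lemma \ref{lem:growth} now gives both bounds.
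\end{proof}

\subsection{Completing the Proof}
Take $c$ and $K_0$ from Lemma \ref{lem:key}, and suppose that $U<2^{cK}$. If the sharing given by that lemma is not tight, then (a) holds. If it is tight, it has a residual $(|J|,t,M^\alpha)$-decoder with a nilpotent group. Then (b) follows from Lemma \ref{lem:nil} when $t\geq1$, and it is trivial when $t=0$. This proves Theorem \ref{thm:main}. \hfill\QED

\medskip
To prove Corollary \ref{cor:gap}, consider the allocation given by Theorem \ref{thm:main}. If $\alpha\geq a+1$, then by (\ref{eq:size}) its size is at least $L+T(a+1)=aN+T$. Otherwise $\beta(d)\geq a(N-T)$ forces its $N-T$ smallest entries to equal $a$. So case (b) holds with $\alpha=a$ and $|J|=N-T+t$. Hence $t\leq t^*$, and by (\ref{eq:size}) the size is at least $aN+T-t^*$. \hfill\QED

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}
\subsection{Converse}
Both minima in the theorem are at least $3$, so both claimed values are at most $2N-3$. Let $d$ be an allocation with $\beta(d)\geq2$. If $\alpha\geq2$, its size is at least $2(T+1)=2N-2$. Otherwise its two smallest entries equal $1$. Then $\beta(d)=2$, $t=|J|-2$, and the size is at least $2N-|J|$.

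In this last case, if $d$ belongs to a sharing, Lemma \ref{lem:tight} gives a $(|J|,|J|-2)$ MDS code over $M$ symbols, so $|J|\leq\min(N,\nu(M))$. Theorem \ref{thm:ss} then gives the lower bound on $D_L$. If $d$ comes from Theorem \ref{thm:main}, there is such a code over $\sigma(M)$ symbols, so $|J|\leq\min(N,\sigma(M)+1)$ by (F1). Hence a download cost below $2N-\min(N,\sigma(M)+1)$ forces $U\geq2^{cK}$ for all $K\geq K_0$.

\subsection{Achievability}
We use two standard constructions. The first turns a code into a decoder. Take an $(\ell,t)$ MDS code whose alphabet is identified with an abelian group $Z$ of order $m$. For $x\in Z^\ell$, let $\hat x$ be the codeword that agrees with $x$ in the first $t$ coordinates, and set
\begin{equation}\label{eq:syn}
f_0(x)=(x_n-\hat x_n)_{n\in[t+1:\ell]}\in Z^{\ell-t}.
\end{equation}
Each $f_0^{-1}(s)$ is a translate of the code and is therefore MDS. So $f_0$ is a pure $(\ell,t,m)$-decoder. If the code is a product of linear codes over the prime-power factors of $m$, take $Z$ to be the product of the additive groups of these fields. Then $f_0$ is a homomorphism.

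The second is the usual conversion of linear secret sharing into PIR \cite{BE,SH}.
\begin{lemma}\label{lem:hom}
Let $(d,X,f)$ be a sharing of size $D$. Suppose that $\cW$ and the share alphabets are abelian groups and that $f$ is a homomorphism. Then download cost $D$ is achievable with $U=O(K)$.
\end{lemma}
\begin{proof}
Independently for each $(k,s)\in[K]\times\cW$, the user draws $X^{k,s}$ from the law of $X$, conditioned on $f(X)=s$ if $k=\theta$ and on $f(X)=0$ otherwise. Database $n$ receives all the $X_n^{k,s}$ and returns $\sum_kX_n^{k,w_k}$. Applying $f$ to the answers gives $w_\theta$. The databases in $\cT$ see independent copies of $X_\cT$, and $U\leq K|\cW|D\log_2M$.
\end{proof}

Now let $3\leq\ell\leq N$, and take an $(\ell,\ell-2)$ MDS code over $M$ symbols, with $f_0$ as in (\ref{eq:syn}). Identify $\cW$ with $Z^2$. Let $X$ be uniform on $Z^\ell\times(Z^2)^{N-\ell}$, and put
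\[
f(x)=f_0(x_1,\dots,x_\ell)+x_{\ell+1}+\cdots+x_N .
\]
A set $\cT$ misses two shares. If one of them has index greater than $\ell$, it makes $f(X)$ uniform given $X_\cT$. Otherwise $f_0$ is a bijective function of the two missing shares when the others are fixed, with the same result. So this is a sharing of size $2N-\ell$.

For $\ell=\min(N,\nu(M))$, Theorem \ref{thm:ss} gives the upper bound on $D_L$. For $\ell=\min(N,\sigma(M)+1)$, (F1) lets us use a product of linear codes. Then $f$ is a homomorphism, and Lemma \ref{lem:hom} gives the upper bound on $\Dsub$ with $U=O(K)$. \hfill\QED

\section{Proof of Theorem \ref{thm:tri}}\label{sec:tri}
\subsection{Converse}
Consider a sharing of size at most $D_0=L+aT$. By (\ref{eq:size}) and (\ref{eq:ent}), it has $\beta(d)=L$, $\alpha=a$ and $E=\emptyset$. By the assumption on $L$, exactly $\ell$ entries of $d$ equal $a$ and the others are $0$. So the sharing is tight, and its residual decoder is a pure $(\ell,T,m)$-decoder.

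Apply Lemma \ref{lem:key} with $D=D_0$. Any scheme with $K\geq K_0$ yields such a decoder, and hence an $(\ell,T)$ MDS code over $m$ symbols. This proves (i). The group of the decoder is nontrivial by Lemma \ref{lem:nil}, so $U\geq cK$. In case (iii) the group is not nilpotent, so $U\geq2^{cK}$. In case (ii), the codes over the prime-power factors come from Lemma \ref{lem:nil}.

\subsection{Achievability}
Outside case (i), (\ref{eq:syn}) provides a pure $(\ell,T,m)$-decoder. Let $f$ be any such decoder, with $J=[\ell]$, and fix $\omega_0\in\Omega$. Let $\cG$ be the group of functions $\cW^K\to\Gamma_f$ generated by the functions $g_{I,k}:w\mapsto g_I(w_k)$, for $I\in\cI$ and $k\in[K]$.

The user draws $y\in\cG$ uniformly. For each $w\in\cW^K$, let $X(w)\in[m]^\ell$ be the unique word with
\[
f(X(w))=w_\theta,\qquad\pi_{I_0}(X(w))=y(w)\,\omega_0 .
\]
The query to database $n\leq\ell$ is the function $X_n(\cdot)$. The answer is its value at the stored messages, written as $a$ symbols. The other databases are not used. The scheme is correct and has download cost $a\ell=D_0$.

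By (\ref{eq:g}), $X_I(w)$ is the restriction of $(g_{I,\theta}\,y)(w)\,\omega_0$ to $I$. So the queries to $I$ are a fixed function of $g_{I,\theta}\,y$, which is uniform on $\cG$ for every $\theta$. This proves privacy. It also shows that $|\mathcal Q_n|\leq|\cG|$, so $U\leq\ell\log_2|\cG|$.

In every case $\log_2|\cG|\leq|\cW|^K\log_2|\Gamma_f|$, which gives the upper bound in (iii). If $\Gamma_f$ is nilpotent of class $b$, then $\cG$, as a subgroup of a direct power of $\Gamma_f$, is nilpotent of class at most $b$. The $i$-th factor of its lower central series is abelian, has exponent dividing $|\Gamma_f|$, and is generated by the left-normed commutators of weight $i$ in the generators. Hence
\[
\log_2|\cG|\leq\sum_{i=1}^b(|\cI|K)^i\log_2|\Gamma_f|=O(K^b),
\]
which gives the upper bound in (ii).

Finally, suppose that linear $(\ell,T)$ MDS codes exist over all prime-power factors of $m$. Then (\ref{eq:syn}), with a uniform input, is a sharing to which Lemma \ref{lem:hom} applies. So $U^*(K)=O(K)$, which excludes cases (i) and (iii). \hfill\QED

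\section{Conclusion}
For many messages of fixed length, TPIR with unrestricted upload has the same download cost as ramp secret sharing. With subexponential upload the download cost can be almost twice as large, because the coding constraints must then be met over each prime-power factor of the alphabet. In the setting of Theorem \ref{thm:exact}, the factor-by-factor approach suggested in \cite{SJL} is optimal among all schemes with subexponential upload, and for suitable $M$ it is beaten by schemes with exponential upload.

Several questions remain. We do not know whether case (ii) of Theorem \ref{thm:tri} always allows $U=O(K)$; by (F1) it does when $T=2$ or $T=\ell-2$. We have not determined $\Dsub$ for general $N,T,L$. The thresholds on $K$ come from a compactness argument and are not explicit, and our results do not give the optimal download cost for small $K$.

\end{document}
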